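# Intractability of optimal switching with uncontrolled noise and application to reinforcement learning for storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that no simulation-based algorithm solves optimal switching at polynomial cost, even when the noise is a known, uncontrolled Gaussian process and the switching costs are constant. With four regimes, problems whose dimension, horizon, Lipschitz constant and inverse accuracy are at most $n$ can require $n^{c\log\log n}$ episodes. With $O(d^2)$ regimes in dimension $d$, computing the value or learning a policy to constant accuracy requires of order $2^d$ episodes. When the model is given explicitly, valuation is PSPACE-hard. All three results also hold for a battery with three operating regimes, whose capacity takes the place of the number of regimes.

## 1 Introduction

Policy gradient methods in continuous time were developed for regular controls in [13]. Denkert, Pham and Warin [7] extended them, by control randomisation, to a class of problems that includes optimal switching, and tested their actor-critic algorithm on a thermal plant and a battery. In both examples the price is not controlled, and the decisions act only on a few discrete states. The same structure underlies much of the numerical work on switching and storage [2, 3, 6].

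It is natural to hope that this structure makes the problem tractable in any dimension, since a single price path can be used to evaluate every policy. There is some evidence for this. Goldberg and Chen [12] solve optimal stopping, at any fixed accuracy, with a number of simulations that is polynomial in the number of dates and independent of the dimension. Multilevel methods have polynomial cost for a fixed discount factor [4]. For switching, Dong [8] proves convergence of a mirror descent flow with exact policy evaluation, and Ye and Wong [23] obtain expressivity bounds for neural networks that avoid the curse of dimensionality. The standard negative results do not decide the question. The sampling bound of [15] and the PSPACE-hardness results of [9, 17, 18] let the decisions reach exponentially many states; see also [24] for simulators driven by the action.

Our aim is to show that no polynomial guarantee exists, for the algorithms of [7] or for any others. We consider optimal switching with a unit switching cost, and the battery model of [7] with the switching costs used there. For both problems we prove the following.

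- With four regimes, or a battery of capacity $37$, the cost of valuation is not polynomial (Theorem 4.2).
- With $O(d^2)$ regimes, or capacity $O(d^2)$, valuation and policy learning require exponentially many episodes in the dimension $d$, at constant accuracy (Theorem 4.3).
- Valuation remains PSPACE-hard when the model is fully known (Theorem 4.4).

The first two bounds are unconditional and allow unlimited computation. To our knowledge, no superpolynomial lower bound valid for all algorithms has been published for switching with uncontrolled noise.

The proofs pass through a discrete game, which we call a switching program, and use ideas from complexity theory. For four regimes we hide the one date at which a decision matters. A hidden level was used by Fischer, Goldhirsh and Lachish [10] to show that certain formulas cannot be tested with boundedly many queries, and our way of iterating the construction is in the spirit of [11]. The exponential bound combines Shamir's secret sharing [19] with the sum-check protocol [16]; related query bounds appear in [1, 14]. The hardness result uses the protocol of Shamir and Shen [20, 22]. We then show that both control problems reproduce every switching program exactly. For the battery, the program is encoded in the price alone.

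Section 2 proves the lower bounds for switching programs. Section 3 represents these programs by control problems in continuous time, and Section 4 deduces the main theorems.

## 2 Lower bounds for switching programs

### 2.1 Switching program setup

A *switching program* consists of a set $A$ of $m$ positions, a starting position for a token, an alphabet $\Sigma$ of $q$ letters, and a list of $s$ steps. Each step has one of three types.

- **draw**: a new letter is revealed, uniform on $\Sigma$ and independent of the past.
- **may**$(i,l)$: if the token is at $i$, the player chooses whether to move it to $l$.
- **must**$(i,l)$: if the token is at $i$, it is moved to $l$.

The types are fixed in advance, while the positions $i\ne l$ may depend on the letters already drawn. Let $d$ be the number of draws and $r=(r_1,\dots,r_d)$ the resulting word.

A *prize table* is a map $w:\Sigma^d\times A\to\{0,1\}$. The player receives $w(r,i)$ if the token ends at $i$. We denote by $\operatorname{val}(w)$ the largest expected prize for a player who knows $w$ but not the future letters. By backward induction, extra information does not increase this value, provided each letter is independent of everything known before it is drawn.

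An algorithm knows the program and learns about $w$ through *queries*: it chooses a word $r$ and receives $w(r,\cdot)$. It may be randomised and adaptive. It *separates* two families of tables if, on each of their tables, it names the correct family with probability at least $3/4$. Its *cost* is the largest expected number of queries over these tables.

### 2.2 Four positions and a hidden date

**Theorem 2.1.** *Let $L\ge1$ and $h=4^L$. There exist a program with $m=4$, $q=2$ and $s=L(4h+6)$, a number $a$, and families $\mathcal W_0,\mathcal W_1$ such that*
$$\operatorname{val}(w)=a+8^{-L}b\qquad\text{for } w\in\mathcal W_b .$$
*Every algorithm that separates these families has cost at least $\frac12\big(\frac{L+1}{2}\big)^L$.*

*Proof.* **Step 1: the program.** The positions are $\mathsf{wait}$, $\mathsf{bet}$, $\mathsf{pass}$ and $\mathsf{out}$, and the token starts at $\mathsf{wait}$. There are $L$ stages of $h+1$ blocks each. Block $k$ of a stage consists of four steps:

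1. draw a bit $\eta_k$;
2. may$(\mathsf{wait},\mathsf{bet})$;
3. draw a bit $\zeta_k$;
4. must$(\mathsf{bet},\mathsf{pass})$ if $\zeta_k=1$, and must$(\mathsf{bet},\mathsf{out})$ if $\zeta_k=0$.

The stage ends with must$(\mathsf{wait},\mathsf{out})$ followed by must$(\mathsf{pass},\mathsf{wait})$. Thus the player bets at most once per stage, and stays in the game only by winning that bet.

**Step 2: the tables.** Write $\xi_k=(\eta_k,\zeta_k)$ and $\xi=(\xi_1,\dots,\xi_{h+1})$. The histories of complete stages form a tree of depth $L$, in which the children of $\nu$ are the nodes $\nu\xi$. Give the root a label $b\in\{0,1\}$.

Independently for each inner node $\nu$, draw $J=J(\nu)$ uniformly in $\{1,\dots,h\}$, and draw an independent fair bit $\sigma_\nu(p)$ for each sequence $p$ of $J-1$ blocks. With $\oplus$ denoting addition modulo 2, label the children by
$$b(\nu\xi)=\sigma_\nu(\xi_1,\dots,\xi_{J-1})\oplus\eta_J\oplus b(\nu)\zeta_J. \tag{2.1}$$
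The prize is the label of the leaf if the token ends at $\mathsf{wait}$, and zero otherwise. Let $\mathcal W_b$ be the set of tables that can arise from the root label $b$.

**Step 3: the value.** Fix a labelling. We claim that the value at a node $\nu$, with the token at $\mathsf{wait}$ and $j$ stages to go, is $a_j+8^{-j}b(\nu)$, where $a_j\ge0$ depends only on $j$. This holds for $j=0$ with $a_0=0$.

Assume it for $j$, and consider a node $\nu$ with $j+1$ stages to go. Let $b'=b(\nu\xi)$, and let $\mathcal G_k$ be generated by $\xi_1,\dots,\xi_{k-1},\eta_k$. The martingale $Y_k=\mathbb E[b'\mid\mathcal G_k]$ has mean $1/2$. With the fair sign $\varsigma=(-1)^{\sigma_\nu(\xi_1,\dots,\xi_{J-1})\oplus\eta_J}$, we have
$$\mathbb E[\zeta_kb'\mid\mathcal G_k]=\tfrac12Y_k+\tfrac14\,b(\nu)\,\varsigma\,\mathbf 1_{\{k=J\}} .$$
Indeed, if $k<J$, then $b'$ is a fair bit given $\mathcal G_k$ and $\zeta_k$. If $k>J$, or if $k=J$ and $b(\nu)=0$, then $b'$ is $\mathcal G_k$-measurable. In the remaining case, $b'$ equals $\zeta_J$ when $\varsigma=1$ and $1-\zeta_J$ when $\varsigma=-1$.

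Not betting gives zero, so we may assume that the player bets at a stopping time $\tau\le h+1$. By optional stopping, the expected prize is
$$\mathbb E\big[\zeta_\tau(a_j+8^{-j}b')\big]=\frac{a_j}2+\frac{8^{-j}}4\Big(1+b(\nu)\,\mathbb E[\varsigma\mathbf 1_{\{\tau=J\}}]\Big).$$
The last expectation is at most $1/2$. This is attained by betting at $J$ if $\varsigma=1$, and at $h+1$ otherwise. The claim follows with $a_{j+1}=a_j/2+8^{-j}/4$, and we take $a=a_L$.

**Step 4: the queries.** A *$j$-algorithm* queries labels at depth $j$ of the random labelling and, for each root label $b$, outputs $b$ with probability at least $3/4$. A separating algorithm is an $L$-algorithm. We turn any $j$-algorithm into a $(j-1)$-algorithm, multiplying its expected number of queries by at most $2/(L+1)$.

The new algorithm draws $J(\nu)$ itself for each node $\nu$ of depth $j-1$, together with a spare fair bit for each child. It then runs the old algorithm, answering repeated queries from memory. The first query to a child of $\nu$ is answered by that child's spare bit.

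For a later query $\nu\xi$, choose an earlier query $\nu\xi'$ that shares the longest initial sequence of blocks with it. Let $k$ be the first block where they differ, and compare $k$ with $J=J(\nu)$.

- If $J<k$, repeat the answer given to $\nu\xi'$.
- If $J>k$, answer with the spare bit of $\nu\xi$.
- If $J=k$, query $b(\nu)$ unless it is already known, and answer
$$b(\nu\xi')\oplus\eta_J\oplus\eta'_J\oplus b(\nu)(\zeta_J\oplus\zeta'_J).$$

In the second case the sequence $(\xi_1,\dots,\xi_{J-1})$ has not occurred before, so its bit $\sigma_\nu$ is unused. In the other two cases the answer is forced by (2.1). The answers therefore have the correct joint law.

Let $N_\nu$ be the number of queries to children of $\nu$. Condition on the labels at depth $j-1$ and on all the randomness of both algorithms except $J(\nu)$. The event $\{N_\nu\ge1\}$ is then determined. Until the case $J=k$ first occurs at $\nu$, the run depends on $J(\nu)$ only through comparisons with two outcomes. Hence at most $2^L-1$ values of $J(\nu)$ lead to that case within the first $L$ comparisons. It follows that
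$$\mathbb P\big(b(\nu)\text{ is queried}\big)\le\frac{2^L}{h}\,\mathbb P(N_\nu\ge1)+\mathbb P(N_\nu>L)\le\frac{2}{L+1}\,\mathbb E[N_\nu].$$
Summing over $\nu$ gives the announced factor.

After $L$ reductions we obtain a $0$-algorithm. Its probability of answering $0$ differs by at least $1/2$ between the two root labels, so it queries the root with probability at least $1/2$. This proves the bound. ∎

### 2.3 Many positions and a shared secret

Above, each stage divides the difference of values by eight. With more positions, a round can double the cost while losing almost none of this difference.

**Theorem 2.2.** *Let $q$ be prime, $d\ge1$ and $m=q^2+q$.*

*(i) There is a program with $m$ positions, $d$ draws from $q$ letters and $d(2q^2+1)$ steps, together with two families of tables of values $1$ and $1-(1-1/q)^d$. Separating these families costs at least $2^{d-1}$.*

*(ii) There is a program with $q-1$ further steps, and a random table whose value is always $1$, with the following property. A player who makes fewer than $2^d$ queries before the first draw wins with probability at most $(d+1)/q$, even if the table is disclosed at that draw.*

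*Proof.* The alphabet is the field $\mathbb F_q$. The positions are the *claims* $y\in\mathbb F_q$ and the pairs $(y,u)\in\mathbb F_q^2$. The token starts at the claim $0$. Each of the $d$ rounds runs as follows:

1. for each $y$, may$(y,(y,u))$ for all $u\neq0$, and then must$(y,(y,0))$;
2. draw a letter $x$;
3. for each pair, must$((y,u),\,yx+u)$.

So the player chooses $u$ before seeing $x$, and the claim $y$ becomes $yx+u$.

Give the empty word a label $v(\emptyset)\in\mathbb F_q$. For each word $\nu$ of length less than $d$, draw an independent uniform $u(\nu)\in\mathbb F_q$ and set
$$v(\nu x)=v(\nu)\,x+u(\nu),\qquad x\in\mathbb F_q .$$
The player wins if the final claim equals $v(r)$. A query thus reveals the label of one leaf.

If the claim at $\nu$ equals $v(\nu)$, the choice $u=u(\nu)$ keeps it correct. If it differs from $v(\nu)$, then for any $u$ exactly one letter makes the next claim correct.  The value is therefore $1$ from a correct initial claim, and $1-(1-1/q)^d\le d/q$ from an incorrect one.

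We next show that the joint law of the labels of fewer than $2^d$ fixed leaves does not depend on $v(\emptyset)$. This is trivial for $d=0$. For $d\ge1$, at most one child of the root has $2^{d-1}$ or more of these leaves below it. Given the labels of the children, the subtrees are independent. By induction, the law of the chosen leaves below any other child does not depend on that child's label. The label of the exceptional child, if there is one, is uniform whatever $v(\emptyset)$ is. The assertion follows.

For a fixed random seed, the probability of a transcript of an adaptive algorithm is the probability that the leaves named in it have the labels named in it. Hence the law of the run before the $2^d$-th query does not depend on $v(\emptyset)$ either.

For (i), take the families with root labels $0$ and $1$. A separating algorithm must make a $2^d$-th query with probability at least $1/2$.

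For (ii), begin with may$(0,y)$ for each $y\ne0$, so that the initial claim is free, and take $v(\emptyset)$ uniform. The claim chosen by the player is independent of $v(\emptyset)$. It is correct with probability $1/q$, and otherwise the player wins with probability at most $d/q$. ∎

**Remark 2.3.** The bound in (i) is nearly sharp. Each move acts on the vector of values by a map that is nonexpansive in the supremum norm. By Hoeffding's inequality, the random tree of [5] with $O(d^2\log m)$ successors per node values any program to constant accuracy. For $m$ polynomial in $d$, this takes $\exp(O(d\log d))$ queries.

### 2.4 Explicit prize tables

The next statement is the interactive proof of [20, 22], written as a switching program. The point is that the part of the verifier's state which the prover can influence takes only polynomially many values.

**Theorem 2.4.** *To each quantified Boolean formula one can associate a program, with $m$, $q$ and $s$ polynomial in the length of the formula, and a table $w$. The steps and the entries of $w$ are computable in polynomial time from the formula and the letters. Moreover, $\operatorname{val}(w)=1$ if the formula is true, and $\operatorname{val}(w)\le1/4$ if it is false.*

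*Proof.* Write the formula as $Q_1x_1\cdots Q_nx_n\,\varphi$, with $\varphi$ in conjunctive normal form. We may assume that each variable occurs at most three times in $\varphi$. To arrange this, replace its occurrences by new innermost existential variables, and join these to it by a cycle of implications.

Let $d=n(n+3)/2$ and take a prime $q\in[12d,24d]$. Interpret $\neg x$ as $1-x$, a clause as $1-\prod(1-\text{literal})$, and conjunction as a product. This turns $\varphi$ into a polynomial $p_d$ over $\mathbb F_q$, of degree at most three in each variable.

Define operators $\forall_i$, $\exists_i$ and $R_i$ by $p\mapsto F(p|_{x_i=0},p|_{x_i=1},x_i)$, where $F(a,b,x)$ is respectively
$$ab,\qquad a+b-ab,\qquad (1-x)a+xb .$$
Let $O_1,\dots,O_d$ be the sequence
$$Q_1,R_1,\ Q_2,R_1,R_2,\ \dots,\ Q_n,R_1,\dots,R_n .$$
Write $F_k$ and $i(k)$ for the function and the index of $O_k$, and set $p_{k-1}=O_kp_k$. Each quantifier is applied to a multilinear polynomial, so all individual degrees stay at most three. The operators $R_i$ do not change values at Boolean points, so $p_0$ is the truth value of the formula.

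Let $z^0=0\in\mathbb F_q^n$, and obtain $z^k$ from $z^{k-1}$ by replacing coordinate $i(k)$ with $r_k$. The positions are the claims $y\in\mathbb F_q$, the univariate polynomials $\pi$ of degree at most three, and a sink. The token starts at the claim $1$. Round $k$ consists of:

1. for each $\pi$, may$(y,\pi)$ with $y=F_k(\pi(0),\pi(1),z^{k-1}_{i(k)})$;
2. for each claim $y$, must$(y,\text{sink})$;
3. the draw of $r_k$;
4. for each $\pi$, must$(\pi,\pi(r_k))$.

The player wins if the final position is the claim $p_d(z^d)$.

Let $\pi^*$ be $p_k$ as a function of coordinate $i(k)$, with the other coordinates taken from $z^{k-1}$. If the claim before round $k$ equals $p_{k-1}(z^{k-1})$, then $\pi^*$ is available and leads to the claim $p_k(z^k)$. Otherwise every available $\pi$ differs from $\pi^*$, and the next claim equals $p_k(z^k)$ with probability at most $3/q$. Since $3d/q\le1/4$, the result follows. ∎

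## 3 Application to stochastic control problems

### 3.1 The uncontrolled factor

Let $W$ be a $d$-dimensional Brownian motion, and let $I_1,\dots,I_d$ be disjoint unit intervals in $[0,T]$, listed in increasing order. The factor process is
$$X^k_t=\int_0^t\mathbf 1_{I_k}(u)\,dW^k_u,\qquad k=1,\dots,d. \tag{3.1}$$
A switching control $\alpha$ is a right-continuous, piecewise constant process with finitely many jumps and a given initial regime. It is adapted to the filtration of $W$, possibly enlarged by an independent random seed.

Divide $\mathbb R$ into $q$ intervals of equal standard Gaussian probability, indexed by $\Sigma$. Let $r_k(x)$ be the index of the interval containing $x_k$. Then $r_k(X_T)$ is uniform, is independent of everything known at the start of $I_k$, and can be read from $X_t$ once $I_k$ has ended.

We say that a control problem *represents* a program with table $w$ if, for a constant $v_0$ independent of $w$, the following conditions hold.

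- **(R1)** Every strategy for the program is matched by an admissible control that switches only at integer times and has payoff $v_0+\frac14\,\text{prize}$.
- **(R2)** Every admissible control defines a legal play such that, on each path, the payoff is at most $v_0+\frac14\,\text{prize}$. The moves before the $k$-th draw are determined by the earlier letters and by the control up to the start of $I_k$.
- **(R3)** The reward at $(t,x)$ depends on $x$ only through the letters whose intervals have ended by time $t$. The table enters only through $w(r(x),\cdot)$, in the rewards after $I_d$.

By (R1) and (R2), the value of the control problem is then $v_0+\frac14\operatorname{val}(w)$.

### 3.2 Optimal switching problem

Our first problem has $m$ regimes, rewards with $|f|,|g|\le1$, and a cost of one for every switch:
$$V=\sup_\alpha\mathbb E\Big[\int_0^Tf(t,X_t,\alpha_t)\,dt+g(X_T,\alpha_T)-\#\{\text{switches of }\alpha\}\Big]. \tag{P}$$

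**Proposition 3.1.** *Every program is represented by a problem (P) with $m$ regimes and horizon $T=3s$.*

*Proof.* The regimes are the positions. Each step receives a time interval of length three, with local time $u\in[0,3]$. For the $k$-th draw, $I_k$ is the first unit of this interval.

We define continuous functions $\psi_a(t)$, $a\in A$. During a step may$(i,l)$ or must$(i,l)$, put
$$\psi_i=-\psi_l=\tfrac12(1-|u-1|)^+ .$$
In all other cases $\psi_a=0$. Let $\rho_a(t)=1$ if the step is must$(a,l)$ for some $l$ and $u\in(2,3]$, and let $\rho_a(t)=0$ otherwise. Set
$$f(t,x,a)=\psi_a'(t)-\rho_a(t),\qquad g(x,a)=\tfrac14w(r(x),a).$$
Integrating $\psi'_{\alpha}$ between the switching times $\tau$ shows that the payoff equals $g(X_T,\alpha_T)-D$, where
$$D=\sum_\tau\big(1+\psi_{\alpha_\tau}(\tau)-\psi_{\alpha_{\tau-}}(\tau)\big)+\int_0^T\rho_{\alpha_t}(t)\,dt .$$
All terms of $D$ are nonnegative. A legal play has $D=0$ if each move is made at local time $1$. This gives (R1) with $v_0=0$.

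Every switch contributes at least $1/2$ to $D$, except for a switch from $i$ to $l$ at a local time in $(0,2)$ of a step with positions $(i,l)$. Staying at $i$ throughout must$(i,l)$ contributes $1$. Hence, on $\{D<1/2\}$, the regimes at the ends of the steps form a legal play.

For an arbitrary control, define a play as follows: at may$(i,l)$, a token at $i$ moves if and only if $\alpha=l$ at the end of the step. On $\{D<1/2\}$ the token ends at $\alpha_T$. On $\{D\ge1/2\}$ the payoff is negative. This proves (R2), and (R3) holds by construction. ∎

### 3.3 A storage model

We now take the battery of [7, Section 4.3]. The regimes $-1$, $0$ and $1$ mean withdraw, do nothing and inject. A switch between $-1$ and $1$ costs $5$, and every other switch costs $3$. The initial regime is $-1$, and the inventory
$$K_t=2+\int_0^t\alpha_u\,du$$
must stay in $[0,K_{\max}]$. For a price function $S$ with values in $[5,15]$, the problem is
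$$V=\sup_\alpha\mathbb E\Big[-\int_0^T\alpha_t\,S(t,X_t)\,dt-\sum_\tau c_{\alpha_{\tau-},\alpha_\tau}\Big]. \tag{B}$$
Here the reward does not depend on the inventory. We shall nevertheless store the token in the inventory, and test its position by means of the two capacity constraints.

**Proposition 3.2.** *Every program is represented by a problem (B) with $K_{\max}=9m+1$ and $T\le Cm^2s$, where $C$ is an absolute constant.*

*Proof.* **Step 1: reduction to a counter.** Number the positions $0,\dots,m-1$, with $0$ the starting position, and put $M=3m$. A counter $z$ starts at $0$ and must remain in $\{0,\dots,M-1\}$. In a *round* with set $\mathcal E$, the player adds an element of $\mathcal E$ to $z$.

For $z_0$ in this range, consider the round $\mathcal E=\{-z_0-1,\,M-z_0\}$ followed by the round $-\mathcal E$. The two elements of $\mathcal E$ differ by $M+1$. The first round therefore has no feasible move from $z_0$, and exactly one from any other value. The second round can only undo that move. We call this pair of rounds the *exclusion of $z_0$*.

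Replace may$(i,l)$ by the following sequence:

1. the round $\{0,\,2m-1-i\}$;
2. the exclusion of each value in $\{m,\dots,3m-1\}$ other than $2m-1$;
3. the round $\{0,\,l-2m+1\}$;
4. the exclusion of $2m-1$.

Suppose that $z<m$ initially. The nonzero move in item 1 gives a value of at least $m$, and this value survives item 2 only if $z=i$. The nonzero move in item 3 is feasible only from $2m-1$, where item 4 makes it compulsory. So the runs that can be completed leave $z$ unchanged or take it from $i$ to $l$, as required. For must$(i,l)$, we append the exclusion of $i$.

Replace each draw by an *idle round*, with set $\{0\}$, and insert a further idle round after every round. Finish with the round $\{-i:i\in A\}$, after which the counter must be zero. In this last round the move $-i$ carries the fee $\frac14(1-w(r,i))$. All other moves are free.

We obtain $N\le(8m+8)s+1$ rounds, with sets $\mathcal E_k\subset[-M,M]$ and fees $\gamma_k(e)\in\{0,\frac14\}$, for $0\le k<N$. The feasible runs are the legal plays, and the total fee is $\frac14(1-\text{prize})$.

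**Step 2: the counter as an inventory.** Put $U=M+3$, $t_k=2+2Uk$ and $T=t_N$. Given moves $e_k\in\mathcal E_k$, define the *reference control* as follows. It withdraws until $t_0$. In round $k$ it injects from $t_k$ to $t_k+U+e_k$, and then withdraws until $t_{k+1}$.

If $z_k=e_0+\dots+e_{k-1}$, the inventory at $t_k$ is $2z_k$, and its peak in round $k$ is $U+z_k+z_{k+1}$. Note that
$$K_{\max}=U+2(M-1).$$
The lower constraint thus says that $z_k\ge0$. In an idle round, the upper constraint says that $z_k\le M-1$. Consequently, the reference control is admissible and ends with $K_T=0$ exactly when the run of the counter is feasible.

**Step 3: the price.** Let $\phi=1$ on each interval $[t_k+1,t_k+2]$, let $\phi=-1$ on each interval $[t_{k+1}-2,t_{k+1}-1]$, and let $\phi=0$ elsewhere. If round $k$ stands for the $j$-th draw, take $I_j=[t_k+1,t_k+2]$. With the tent function $\Lambda(u)=(1-2|u|)^+$, define
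$$\psi(t)=\sum_{k<N}\Big(-\frac52\,\Lambda(t-t_k)+\sum_{e\in\mathcal E_k}\frac{5-\gamma_k(e)}2\,\Lambda(t-t_k-U-e)\Big),$$
$$S=10-\phi-\psi' .$$
The supports of the tents and the intervals where $\phi\neq0$ have disjoint interiors. Hence $|\psi|\le5/2$ and $5\le S\le15$. Condition (R3) is satisfied.

Since $\psi(0)=\psi(T)=0$, integration by parts shows that the payoff of any admissible control equals $20+2N-D$, where
$$D=10K_T+\int_0^T(|\phi|-\alpha\phi)\,dt+\sum_\tau\big(c_{\alpha_{\tau-},\alpha_\tau}+\psi(\tau)(\alpha_\tau-\alpha_{\tau-})\big). \tag{3.2}$$
Every term of (3.2) is nonnegative. For the reference control of a feasible run, $D$ is the total fee. This proves (R1) with $v_0=20+2N-\frac14$.

**Step 4: all other controls.** Consider a path on which $D<1/2$.

A switch involving regime $0$ would contribute at least $3-5/2=1/2$, so that regime is never used. A switch from $-1$ to $1$ contributes $5+2\psi(\tau)$, and must occur inside a negative tent. A switch from $1$ to $-1$ contributes $5-2\psi(\tau)$, and must occur inside a positive tent. If a switch is at distance $u$ from the centre of a tent with fee $\gamma$, taking $\gamma=0$ for negative tents, its contribution is
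$$\gamma+2(5-\gamma)u\ \ge\ \gamma+9u. \tag{3.3}$$

No switch occurs on an interval where $\phi\ne0$. On such an interval $\alpha=\phi$, since the opposite sign would contribute $2$. Before the first of these intervals, and between any two consecutive ones, all tents have the same sign. Each round therefore has exactly one upward switch, near $t_k$, and exactly one downward switch, near $t_k+U+e_k$ for some $e_k\in\mathcal E_k$.

Move every switch to the centre of its tent. This produces a reference control. By (3.3), the total displacement is less than $1/18$, so the inventory changes by less than $1/9$ at all times.

The extreme inventories of a reference control are integers, so they still lie in $[0,K_{\max}]$. Its final inventory is a nonnegative integer smaller than $1/20+1/9$, so it is zero. The run $(e_k)$ is thus feasible, and by (3.3) its total fee is at most $D$.

For an arbitrary control, define a play as follows: at may$(i,l)$, a token at $i$ moves if and only if the inventory is within $1/2$ of $2l$ at the end of the rounds that encode this step. On $\{D<1/2\}$ this play is the feasible run just found, so $D\ge\frac14(1-\text{prize})$. On $\{D\ge1/2\}$ the same inequality is trivial. This proves (R2). ∎

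## 4 Complexity of valuation and learning for switching problems

We consider instances of (P) and (B) whose rewards are Lipschitz in $x$. The *size* of an instance is the maximum of its dimension, its horizon, its Lipschitz constant, and its number of regimes or capacity. Below, $C$ denotes absolute constants.

An algorithm knows everything except the functions $f,g$ or $S$. A *query* at a point $x\in\mathbb R^d$ of its choice returns these functions at $x$, for all times and regimes. The algorithm has *accuracy* $\varepsilon$ if, on every instance considered, its output is within $\varepsilon$ of $V$ with probability at least $3/4$. Its cost is again the largest expected number of queries.

In our instances the reward at $(t,X_t)$ equals the reward at $(t,X_T)$. One query therefore supplies a whole episode, under all controls at once. The bounds below are thus also bounds on the number of episodes, even if episodes may be restarted from arbitrary states.

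**Lemma 4.1.** *Fix a program and $\delta\in(0,1)$. The rewards in Propositions 3.1 and 3.2 can be made Lipschitz in $x$, with constant $25Tdq/\delta$, while changing the expected payoff of every control by at most $\delta$. A query to the resulting instance can be answered with one query to $w$, and*
$$\big|V-v_0-\tfrac14\operatorname{val}(w)\big|\le\delta. \tag{4.1}$$

*Proof.* Let $\mathcal Q$ be the set of the $q-1$ Gaussian quantiles that define the letters. Put $\ell=5Tdq/\delta$, $\chi_0=1$ and
$$\chi_k(x)=\min\Big(1,\ \ell\min_{j\le k}\operatorname{dist}(x_j,\mathcal Q)\Big).$$
When exactly $k$ of the intervals $I_j$ have ended, multiply $f$, or $S-10$, by $\chi_k$. Multiply $g$ by $\chi_d$. The products are continuous in $x$ and $5\ell$-Lipschitz on each cell where the letters are constant. They are therefore $5\ell$-Lipschitz everywhere. At a point $x$ they involve the table only through $w(r(x),\cdot)$.

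The standard Gaussian density is at most $1/2$. Outside an event of probability $dq/\ell$, the rewards along the whole path are unchanged. On that event, any payoff changes by at most $5T$. ∎

Suppose that the values of two families of tables are separated by a known gap of length $\beta$, and take $\delta=\beta/32$. By (4.1), the values of the corresponding control problems are separated by a known gap of length at least $3\beta/16$. Hence
$$\text{an algorithm of accuracy }\beta/16\text{ separates the two families.} \tag{4.2}$$

**Theorem 4.2.** *Consider (P) with four regimes, or (B) with $K_{\max}=37$. For all sufficiently large $n$, every algorithm with accuracy $1/n$ on the instances of size at most $n$ has cost at least*
$$n^{\frac19\log_2\log_2n}.$$

*Proof.* Apply Theorem 2.1 with $L=\lfloor\frac18\log_2n\rfloor$, and represent the program by Proposition 3.1 or 3.2. Then $d,T\le CL4^L$ and $\beta=8^{-L}$. Lemma 4.1 gives a Lipschitz constant of at most $CL^2128^L$.

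For large $n$, the size is at most $256^L\le n$, and $1/n\le\beta/16$. By (4.2), the cost is at least
$$\frac12\Big(\frac{L+1}2\Big)^L=n^{(\frac18-o(1))\log_2\log_2n}.\qquad∎$$

For policy learning, an *agent* makes queries and controls the system during one test episode. It may query before and during that episode, and it observes the past of $W$ and of the rewards. Its *loss* is $V$ minus its expected payoff. The actor-critic algorithms of [7] are agents in this sense, whatever networks, grids and intensity schedules they use.

**Theorem 4.3.** *For each $d\ge1$, consider the instances of (P), or of (B), in dimension $d$, with size at most $Cd^9$ and with number of regimes or capacity at most $Cd^2$.*

*(i) Every algorithm with accuracy $1/32$ has cost at least $2^{d-1}$.*

*(ii) Every agent that makes fewer than $2^d$ queries has loss at least $1/16$ on some instance.*

*Proof.* Choose a prime $q\in[4d,8d]$ in Theorem 2.2. Then $m\le Cd^2$, $s\le Cd^3$ and $T\le Cd^7$. For constant $\delta$, Lemma 4.1 gives size at most $Cd^9$.

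For (i), the gap is $(1-1/q)^d\ge3/4$. Apply (4.2) with $\beta=3/4$.

For (ii), use the random table of Theorem 2.2(ii) and take $\delta=1/32$. Every instance then has $V\ge v_0+\frac14-\delta$.

By (R2), the agent defines a player of the program. By (R3), the rewards it observes before $I_1$ do not depend on the table. Its moves before the first draw therefore use the table only through its queries. On average over the table, it wins with probability at most $(d+1)/q\le1/2$, so its average payoff is at most $v_0+\frac18+\delta$. Its average loss is at least $\frac18-2\delta=\frac1{16}$. ∎

Finally, we call an instance *explicit* if it is specified by a Boolean circuit together with its numerical parameters written in unary. The circuit gives the rewards on each half-unit time interval, and the terminal reward, as functions of the letters. The cut-off of Lemma 4.1 is then applied.

**Theorem 4.4.** *Approximating the value of an explicit instance of (P), or of (B), to within $1/32$ is PSPACE-hard.*

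*Proof.* Deciding the truth of a quantified Boolean formula is PSPACE-complete. Apply Theorem 2.4, then Proposition 3.1 or 3.2, then Lemma 4.1 with $\delta=1/64$. All parameters are polynomial in the length of the formula, and the circuit can be built in polynomial time. By (4.1), $V\ge v_0+15/64$ if the formula is true, and $V\le v_0+5/64$ if it is false. ∎

**Remark 4.5.** By (R1), the three theorems also hold when switching is restricted to the grid of integer times. In (P), one can also rescale time, space and payoffs by powers of the size. This gives horizon one, volatility at most one, and rewards that are bounded by one and 1-Lipschitz, with a polynomially small switching cost. Even with this normalisation and four regimes, no algorithm has cost polynomial in $d$ and $1/\varepsilon$.

**Remark 4.6.** Replacing the token by its conditional law turns a switching program into a multistage stochastic linear program with the same value. For $q\in[4d,8d]$, Theorem 2.2 gives such a linear program with $O(d)$ stages, $O(d^2)$ variables per stage, relatively complete recourse and objective in $[0,1]$. Estimating its value to within $1/4$ requires $2^{d-1}$ scenarios. The exponential growth that Shapiro and Nemirovski [21] discuss for conditional sampling is therefore shared by every sampling method.

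**Remark 4.7.** These are worst-case results, in which the dimension and the ratio of horizon to switching cost both grow. They do not conflict with the one-factor experiments of [7]. Our construction does not cover (P) with two or three regimes, or storage without switching costs. We have not proved that the factor $\log\log n$ in Theorem 4.2 is optimal.
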